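\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
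\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Sharp Limit on Stateless Gradient Confusion\\ for Locally Affine Losses and Attackers with a Secret Hint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output wrappers defend a classifier against score-based attacks by distorting each returned score by at most $\xi$. A recent wrapper computes the distortion from the model's Jacobian, on the premise that a deterministic bias cannot be averaged away. We determine how much of such a bias survives an optimal attack. We consider a loss that is nearly affine, with unit gradient, on the unit ball of $\R^d$ in which queries are made. The attacker holds one \emph{secret hint}: $\tau$ times the gradient, plus isotropic Gaussian noise of unit size that the defender does not see. For weak hints ($\tau\to0$), a fixed ratio $\xi/\tau<1$ and $\xi\gg\sqrt{\log d/d}$, the largest angle by which a stateless wrapper can mislead all polynomial-query attacks is given by
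\[
\sin^2\theta^*=\xi/\tau .
\]
For a hint with systematic bias $\beta$, the law becomes $\sin\theta^*\sin(\theta^*-\beta)=\xi/\tau$. The upper bound comes from the \textbf{Counterbalance Attack}, which works against every stateless wrapper and also accepts non-Gaussian hints of high min-entropy. At fixed accuracy it uses $O(\xi^2d^2)$ queries, as many as independent noise already forces. It thereby raises the tolerable adversarial error from the known barrier of about $d^{-1/2}$ to a dimension-free level. The lower bound comes from an explicit Jacobian-aware wrapper that withstands $e^{\Omega(\xi^2d)}$ queries. In the same setting, wrappers that see only the score sustain no angle, while a stateful wrapper keeps the attacker from improving on the hint.
\end{abstract}

\section{Introduction}

A classifier that reports confidence scores lets its users estimate the gradient of an adversarial loss, or search along it, and so construct adversarial examples \citep{Ilyas2018,Andriushchenko2020}. An inexpensive countermeasure is to leave the model unchanged and distort what it reports. The distortion has to be small, because honest users rely on the scores.

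Early defenses of this kind add random noise \citep{Qin2021}, which an attacker can remove by averaging. Later ones apply a deterministic map to the score \citep{Chen2022}. The Gradient Confusion Defense (GCD) of \citet{Javeri2026} goes further. It uses the model's Jacobian to choose, within a distortion budget, an output whose gradient points away from the true one. Its authors attribute its performance to a persistent angle between the two gradients, and they argue that averaging cannot remove this angle. Their analysis concerns two fixed attacks, both of which trust the reported scores. It does not say how large an angle a given budget can buy, or whether the angle survives an attacker who knows that the scores are distorted.

This leads to the question that we study: \emph{By what angle can a stateless wrapper mislead every query-efficient attack?} The answer depends on what the attacker knows at the start. If the attacker knows nothing, the problem is degenerate. Almost all of a high-dimensional ball lies in a slab of width about $d^{-1/2}$, so merely rounding an affine loss hides its gradient \citep{Singer2015,Risteski2016}. The same construction works if the defender knows all that the attacker knows. A realistic attacker lies between these cases. It has a weak and private guess of the gradient, obtained for example from its own data or its own surrogate model. We call this guess a \emph{secret hint}.

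We solve the problem in this setting, for losses that are nearly affine on the query ball. The main idea is to spend the hint gradually. The attacker turns it into a random path, lets the path push the query point, and pushes back along the exposed gradient. A wrapper that was fixed before the hint was drawn cannot anticipate the path. As a result, every error in the exposed gradient uses up distortion budget at a rate proportional to its \emph{square}, and the errors cannot cancel.

We make three contributions. Below, $\xi$ is the distortion, $\tau$ is the strength of the hint, $\beta$ is its systematic bias, and $\theta^*$ solves $\sin\theta^*\sin(\theta^*-\beta)=\xi/\tau$. We take $\tau$ small, $\xi\gg\sqrt{\log d/d}$, and $\theta^*$ bounded away from $\pi/2$.
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item We introduce the \emph{Counterbalance Attack}. Against every stateless wrapper, it recovers the gradient from $Q$ queries to within an angle of about $\theta^*+O(\xi d/\sqrt Q)$, plus a term for the nonlinearity of the loss (Theorem~\ref{thm:attack}).
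\item We give a \emph{matching defense} for affine losses. It exposes a decoy gradient at an angle close to $\theta^*$, and no attack with $e^{c\xi^2d}$ queries in the ball does noticeably better than the decoy (Theorem~\ref{thm:decoy}).
\item We \emph{separate three kinds of wrapper} on affine losses. Seeing only the score yields no lasting angle, using the Jacobian yields $\theta^*$, and keeping state holds the attacker to its hint (Proposition~\ref{prop:other}).
\end{itemize}

\section{Related Works}

\textbf{Score-based attacks with priors.} \citet{Cheng2019} and \citet{Maheswaranathan2019} use a surrogate gradient to reduce the variance of a finite-difference estimator. Their analyses assume truthful function values. We use the surrogate to remove an adversarial bias, and what matters for this is that its error is secret.

\paragraph{Black-box defenses.} Random input noise \citep{Qin2021}, random logit scaling \citep{Dashtbani2026}, and the score maps of \citet{Chen2022} and \citet{Fu2026} are stateless. So is GCD \citep{Javeri2026}, from which we take the wrapper model, the use of the Jacobian, and the angle as the measure of success. Our upper bound covers all stateless wrappers with a given distortion, and our lower bounds cover all attacks that query in the ball.

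\paragraph{Optimization with bounded adversarial error.} Consider minimizing a Lipschitz convex function on the unit ball to constant accuracy, from values with error $\xi$. \citet{Belloni2015} handle $\xi$ of order $1/d$. \citet{Singer2015} and \citet{Risteski2016} show that polynomially many queries do not suffice above order $d^{-1/2}$, up to logarithms, and the latter give a matching algorithm. Our decoy adapts the slab argument of these lower bounds. Our attack shows that, for nearly affine functions, one secret hint removes the barrier. We know of no earlier dimension-free guarantee under arbitrary bounded error. For independent noise, query complexities quadratic in $d$ are classical \citep{Shamir2013}.

\paragraph{Borrowed tools.} We represent the hint by the drift of \citet{Follmer1985}; see also \citet{Lehec2013}. Steering a random process by its conditional expectation, with a gain equal to a variance, is the idea behind tampering attacks \citep{Austrin2014} and related algorithms for concentration of measure \citep{Etesami2020}. Random signs with a linear bias also drive the self-balancing walk of \citet{Alweiss2021}. The stateful wrapper in Proposition~\ref{prop:other} uses the lazy updates of \citet{Hardt2010}, analyzed by description length as in \citet{Dwork2015}. The new step is to balance the steering against the hint, which turns the variance identity into a bound on the error of the gradient.

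\section{Preliminaries}

Norms are Euclidean, $\Ball$ is the closed unit ball of $\R^d$ with $d\ge4$, and $\angle(\cdot,\cdot)\in[0,\pi]$ is the angle between two vectors. The angle with the zero vector is taken to be $\pi$.

\paragraph{Adversarial loss.} Let $f$ be a margin between two classes, so that $\bx$ is adversarial when $f(\bx)<0$. We translate and rescale so that the attacked input is $\bzero$, the queries lie in $\Ball$, and the gradient $\bw$ has norm one. A raw distortion $\xi_{\rm raw}$ at query radius $r$ thus becomes $\xi=\xi_{\rm raw}/(r\|\nabla f\|)$. If $f$ is a difference of two probabilities, an $\ell_1$ budget on the probability vector, as in GCD, is also a bound on $\xi_{\rm raw}$.

\paragraph{Wrappers.} A \emph{$\xi$-wrapper} answers each query $\bx\in\Ball$ with a number $\tilde f(\bx)$ such that
\[
|\tilde f(\bx)-f(\bx)|\le\xi .
\]
It is \emph{stateless} if the answer is a fixed measurable function of $\bx$ and of fresh independent randomness. This function need not be continuous or efficiently computable. It may be chosen with knowledge of the whole model, the attacked input, the attack algorithm and the distribution of the hint. It may not depend on the value of the hint. Wrappers with a secret key are covered by conditioning on the key.

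A stateless wrapper is \emph{score-only} if the law of its answer depends on $\bx$ only through $f(\bx)$. A \emph{stateful} wrapper may also use earlier queries. A wrapper is \emph{label-preserving} if $\tilde f$ always has the sign of $f$.

\paragraph{Attacks.} An attack receives a hint $\bu\in\R^d$, makes at most $Q$ adaptive queries in $\Ball$, and outputs a direction $\hat\bw$. It may be randomized, and it knows the normalization and the parameters $\xi,\tau,\beta$. If $f$ is affine, the perturbation $-\hat\bw/\|\hat\bw\|$ is adversarial exactly when $\cos\angle(\hat\bw,\bw)>f(\bzero)$.

\section{The Counterbalance Attack and the Optimal Wrapper}

For $\xi>0$, $0<\tau\le1$ and $0\le\beta<\pi/2$, define the \emph{confusion angle} $\theta^*\in(\beta,\pi/2]$ by
\begin{equation}\label{eq:law}
\sin\theta^*\,\sin(\theta^*-\beta)=\frac{\xi}{\tau}.
\end{equation}
The left side increases from $0$ to $\cos\beta$ on this interval. If $\xi\ge\tau\cos\beta$, we set $\theta^*=\pi/2$. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:method} describes the attack.

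\subsection{Theoretical Analysis}\label{sec:theory}

\begin{assumption}[Flatness]\label{as:flat}
There are a unit vector $\bw$ and $\kappa\in[0,1]$ such that $f-\ip{\bw}{\cdot}$ is $\kappa$-Lipschitz on $\Ball$.
\end{assumption}

\begin{assumption}[Secret hint]\label{as:hint}
The hint $\bu$ satisfies one of the following.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $\bu\sim\cN(\tau\bmm,\bI/d)$ for a unit vector $\bmm$ with $\angle(\bmm,\bw)\le\beta$.
\item The law of $\bu$ has density at most $e^{\tau^2d/2}$ with respect to $\cN(\bzero,\bI/d)$, and $\ip{\bu}{\bw}\ge\tau\cos\beta$ almost surely.
\end{enumerate}
\end{assumption}

Assumption~\ref{as:flat} does not require differentiability. In case (a) of Assumption~\ref{as:hint}, $\beta$ is the systematic error of the hint, which the defender may know. For example, in the Gaussian data model of \citet{Schmidt2018}, one private labeled example is such a hint after rescaling, with $\tau$ of order $d^{-1/4}$. Case (b) asks only for correlation and min-entropy. For small $\tau$, a hint of either kind is almost orthogonal to $\bw$.

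\subsubsection{An Attack on Every Stateless Wrapper}

\begin{theorem}\label{thm:attack}
For every $\delta\in(0,1/2)$ there is a constant $C$ with the following property. Let Assumptions~\ref{as:flat} and~\ref{as:hint} hold, and suppose that
\[
\theta^*\le\frac\pi2-\delta,\qquad \xi\ge C\sqrt{\frac{\log d}{d}},\qquad C\xi^2d^2\le Q\le d^{10}.
\]
Against every stateless $\xi$-wrapper, the Counterbalance Attack makes at most $Q$ queries in $\Ball$, uses $O(Qd)$ arithmetic operations and random draws, and with probability at least $1-\delta$ returns $\hat\bw$ with
\begin{equation}\label{eq:main}
\angle(\hat\bw,\bw)\le(1+\delta+C\tau)\,\theta^*+C\Big(\kappa+\frac{\xi d}{\sqrt Q}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:attack}. The probability is over the hint and the coins of the attack and the wrapper. A wrapper with smaller distortion is also a $\xi$-wrapper, so the lower bound on $\xi$ excludes no wrapper.

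\paragraph{Implications of Theorem~\ref{thm:attack}.} For an unbiased hint, $\sin^2\theta^*=\xi/\tau$. Once $\tau$ is a large multiple of $\xi$, a hint that is almost orthogonal to the gradient is turned into a vector that is almost parallel to it. The dimension does not enter this condition.

The theorem applies to every loss with an $L$-Lipschitz gradient, since radius $r$ gives $\kappa=Lr/\|\nabla f\|$. Take $\beta=0$, a target angle $\gamma\le1$ with $\gamma^2\tau\ge C\sqrt{\log d/d}$, and $r$ of order $\gamma\|\nabla f\|/L$. Then the attack reaches angle $\gamma$ against every stateless wrapper with $\xi_{\rm raw}\le c\gamma^3\tau\|\nabla f\|^2/L$, where $c$ and $C$ depend only on $\delta$.

\subsubsection{A Matching Defense}

Fix $\theta\in(\beta,\theta^*)$. Choose orthonormal vectors $\bv,\bv'$ such that
\begin{equation}\label{eq:frame}
\bw=\cos\theta\,\bv+\sin\theta\,\bv',\qquad
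\bmm=\cos(\theta-\beta)\,\bv+\sin(\theta-\beta)\,\bv' .
\end{equation}
Thus $\bv$ is obtained by rotating the gradient through the mean of the hint and beyond it. If $\beta=0$, the plane of rotation is chosen at random and kept fixed. The \emph{decoy wrapper} for an affine loss is
\begin{equation}\label{eq:decoy}
\tilde f(\bx)=f(\bzero)+\cos\theta\,\ip{\bv}{\bx}+S_\xi\big(\sin\theta\,\ip{\bv'}{\bx}\big),
\qquad S_\xi(t)=\sign(t)(|t|-\xi)_+ .
\end{equation}
It is a deterministic, continuous, stateless $\xi$-wrapper. By the \emph{random instance} we mean the following: $(\bv,\bv')$ is a uniformly random orthonormal pair, $\bw$ and $\bmm$ are given by \eqref{eq:frame}, $f=f(\bzero)+\ip{\bw}{\cdot}$ with $f(\bzero)$ fixed, and $\bu\sim\cN(\tau\bmm,\bI/d)$.

\begin{theorem}\label{thm:decoy}
For every $\delta\in(0,1/2)$ there is $c>0$ with the following property. Let $\xi\le\tau$, take $\theta=\beta+(1-\delta)(\theta^*-\beta)$, and define $\theta_-\in[0,\pi/2]$ by
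\[
\sin\theta_-=(1-\delta)\sqrt{1-\tau^2}\,\sin\theta^* .
\]
Run any attack with $Q$ queries in $\Ball$ against \eqref{eq:decoy} on the random instance. Except with probability $c^{-1}(Q+1)e^{-c\xi^2d}$, all its queries and its output satisfy $|\ip{\bw}{\bx}|\le\cos\theta_-\|\bx\|$. If $f(\bzero)>\cos\theta_-$, the same holds for a deterministic stateless $\xi$-wrapper that is label-preserving.
\end{theorem}

The proof is in Appendix~\ref{app:defense}.

\subsubsection{Other Kinds of Wrapper}

\begin{proposition}\label{prop:other}
Let $f$ be affine, $\xi\le\tau$, $Q\ge1$ and $\delta\in(0,1/2)$. The following hold with $C=C(\delta)$ and an absolute constant $c>0$.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item Under the hypotheses of Theorem~\ref{thm:attack} and $\tau\le1/C$, the Counterbalance Attack achieves $\angle(\hat\bw,\bw)\le C\xi d/\sqrt Q$ against every score-only $\xi$-wrapper, with probability at least $1-\delta$.
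\item There is a $\xi$-wrapper that adds independent noise such that, for every attack with hint $\bu\sim\cN(\tau\bw,\bI/d)$, some unit $\bw$ gives $\E\,\angle(\hat\bw,\bw)^2\ge c\min\{1,\xi^2d^2/Q\}$.
\item There is a stateful $\xi$-wrapper such that, on the random instance, every attack has, with probability at least $1-\delta$,
\[
|\cos\angle(\hat\bw,\bw)|\le|\cos\angle(\bu,\bw)|+C\sqrt{\frac{\log(2Q+1)}{\xi^2d}} .
\]
\end{enumerate}
\end{proposition}

The proof is also in Appendix~\ref{app:defense}. The wrappers in (ii) and (iii) are not required to preserve labels. Part (ii) shows that the term $\xi d/\sqrt Q$ in \eqref{eq:main} is necessary. Part (iii) shows that statelessness is necessary.

\paragraph{Conclusion.} Consider affine losses, and fix $\beta$ and the ratio $\xi/\tau<\cos\beta$. Let $d\to\infty$ with $\tau\to0$ and $\xi^2d/\log d\to\infty$. Since $\delta$ is arbitrary, Theorems~\ref{thm:attack} and~\ref{thm:decoy} meet, and we obtain Table~\ref{tab:summary}. They also give a sharp threshold for adversarial examples. An input with a fixed margin $f(\bzero)<\cos\theta^*$ is attacked with $O(\xi^2d^2)$ queries, whatever the stateless wrapper. An input with a fixed margin $f(\bzero)>\cos\theta^*$ can be protected against all polynomial-query attacks by a label-preserving stateless wrapper, although $\Ball$ contains adversarial examples whenever $f(\bzero)<1$.

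\begin{table}[ht]
\centering
\caption{The largest limiting angle that each kind of $\xi$-wrapper sustains against all attacks with polynomially many queries in $\Ball$, in the regime just described.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
The wrapper may use & Angle & Source\\
\midrule
the score only & $0$ & Proposition~\ref{prop:other}(i)\\
the query and the whole model & $\theta^*$ & Theorems~\ref{thm:attack} and~\ref{thm:decoy}\\
the query, the model and earlier queries & $\pi/2$ & Proposition~\ref{prop:other}(iii)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Constructing the Attack}\label{sec:method}

We first explain the idea informally, for an affine loss and an unbiased Gaussian hint. Enlarge the ball to radius about $\sqrt d$, so that the wrapper's error $e$ is at most about $\xi\sqrt d$. By symmetrizing, we can make $e$ odd. Let $K=\tau\sqrt d$, and let $\bW$ be a Brownian bridge from $\bzero$ to $\sqrt d\,\bu$. To an observer who does not know $\bu$, this path is a Brownian motion $\bB$ plus the drift $K\bw$.

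Let $V_t$ be the error smoothed by a Gaussian of variance $1-t$. The attacker can estimate the smoothed exposed gradient $\bG_t=\bw+\nabla V_t(\by_t)$, and it moves according to
\[
d\by_t=K\bG_t\,dt-d\bW_t=K\nabla V_t(\by_t)\,dt-d\bB_t .
\]
The true gradient cancels, so the point climbs the wrapper's own error. It\^o's formula gives
\[
K\,\E\int_0^1\|\bG_t-\bw\|^2\,dt=\E\,e(\by_1)\lesssim\xi\sqrt d .
\]
Hence the average of $\bG_t$ has squared error about $\xi/\tau$ at most.

The actual attack replaces $\bG_t$ by a single Gaussian direction with a biased random sign. This keeps the step exactly analyzable with four queries per round. Its parameters are
\begin{gather*}
\theta=\theta^*,\qquad \varepsilon=\frac{\delta\sin^2\delta}{100},\qquad n=\lfloor Q/4\rfloor,\qquad K=\tau\sqrt d,\qquad \lambda=\frac{K\cos(\theta-\beta)}{\cos\theta},\\
R=(1+4\varepsilon)\sqrt d+10\lambda,\qquad h=\xi R,\\
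s_0^2=1+2\varepsilon,\qquad a_j=\frac{2\lambda h}{n s_j},\qquad s_{j+1}^2=s_j^2-\frac1n-a_j^2 .
\end{gather*}
For $\|\by\|\le R$, two queries evaluate
\[
\phi(\by)=\tfrac R2\big(\tilde f(\by/R)-\tilde f(-\by/R)\big).
\]
The attack samples a standard Brownian bridge $\bW$ from $\bW_0=\bzero$ to $\bW_1=\sqrt d\,\bu$ at the times $j/n$. It sets $\by_0=\bzero$ and, for $j=0,\dots,n-1$, performs three steps.
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item Draw $\bz_j\sim\cN(\bzero,\bI)$. Let $r_j$ be $\big(\phi(\by_j+s_j\bz_j)-\phi(\by_j-s_j\bz_j)\big)/(4h)$, clipped to $[-1,1]$.
\item Draw a sign $\sigma_j\in\{-1,1\}$ with mean $r_j$.
\item Set $\by_{j+1}=\by_j+a_j\sigma_j\bz_j-(\bW_{(j+1)/n}-\bW_{j/n})$.
\end{enumerate}
It returns
\[
\hat\bw=\frac1\lambda\sum_{j<n}a_j\sigma_j\bz_j .
\]
If a query would leave $\Ball$, it stops and returns $\bu$.

\section{Discussion and Conclusion}

For nearly affine losses and attackers with a weak secret hint, equation \eqref{eq:law} gives the value of stateless gradient confusion. The result supports one claim made for GCD: a Jacobian-aware wrapper can sustain an angle that no score-only wrapper can. It also limits another. A deterministic bias can be reduced to $\theta^*$ at the same order of query cost as averaging out noise, and more protection requires state. The optimal stateless design is simple, and needs no optimization at query time.

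The results have limits. The lower bounds assume that queries stay in the ball, and the decoy is centered at the attacked input. The two bounds match only as $\tau$ and $\kappa$ tend to zero. We report no experiments, and whether a given surrogate satisfies Assumption~\ref{as:hint} is an empirical question. In particular, we do not claim to break GCD with the $1000$ queries and the large $\ell_1$ budget used in its evaluation. Finding the confusion angle for strongly curved losses remains open.

\clearpage
\appendix

\section{Notations}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$f,\ \tilde f,\ \xi$ & true loss, wrapper's answer, distortion budget\\
$\bw,\ \kappa$ & unit gradient, nonlinearity of $f$\\
$\bu,\ \tau,\ \beta$ & hint, its strength, its systematic bias\\
$\theta^*$ & confusion angle, defined by \eqref{eq:law}\\
\midrule
$K,\ \lambda$ & rescaled strength of the hint, strength of the feedback\\
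$R,\ h$ & rescaled query radius, rescaled distortion\\
$s_j,\ a_j$ & probing scale and step size in round $j$\\
$\bW,\ \bB,\ \bb$ & path made from the hint, its Brownian part, its drift\\
$e,\ V$ & rescaled mean error of the wrapper, its Gaussian smoothing\\
$\bG_j=\bw'_j+\bD_j$ & exposed gradient, split into a true part and an error\\
$\cH$ & the Hilbert space $L^2([0,1];\R^d)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Theoretical Analysis of the Counterbalance Attack}\label{app:attack}

This appendix proves Theorem~\ref{thm:attack}. After some preliminaries, we analyze one round, sum over the rounds, and convert the resulting inequality into an angle.

\subsection{Preliminaries}

We write $C_1$ for constants that depend only on $\delta$ and may change from line to line. The constant $C$ of the theorem is chosen last. Put
\[
h_0=\xi\sqrt d=K\sin\theta\sin(\theta-\beta).
\]
Since $\xi\le\tau\le1$ and $\cos\theta\ge\sin\delta$, the definitions give
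\begin{equation}\label{eq:par1}
h_0\le K\le\lambda\le\frac K{\sin\delta},\qquad h_0\le K\theta^2,\qquad h\le12\lambda,\qquad h_0\le h\le(1+4\varepsilon+C_1\tau)h_0 .
\end{equation}
In particular $\lambda h\le C_1\xi d$. By taking $C$ large, we may assume that $d$ and $h_0$ exceed any constant depending on $\delta$, and that
\begin{equation}\label{eq:par2}
4\lambda^2h^2\le\varepsilon^5n,\qquad 4e^{-h^2/64}\le\frac{\xi d}{\sqrt Q}\le1 .
\end{equation}
Induction on $j$ then shows that
\begin{equation}\label{eq:par3}
\varepsilon\le s_j^2\le1+2\varepsilon-\frac jn,\qquad a_j^2\le\frac{4\lambda^2h^2}{\varepsilon n^2}\le\frac{\varepsilon^4}{n}\qquad(0\le j\le n).
\end{equation}

\paragraph{The unstopped process.} Extend $f$ to $\R^d$ so that $f-\ip{\bw}{\cdot}$ remains $\kappa$-Lipschitz. Extend the wrapper in any stateless way with distortion at most $\xi$, for instance by answering truthfully outside $\Ball$. We analyze the attack on this extension, without its stopping rule. At the end we show that, with high probability, no query leaves $\Ball$, so that the two runs agree. Define
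\[
F(\by)=\tfrac R2\big(f(\by/R)-f(-\by/R)\big),\qquad e(\by)=\E\,\phi(\by)-F(\by),
\]
where the expectation is over the wrapper's coins. Then $F-\ip{\bw}{\cdot}$ is $\kappa$-Lipschitz, $|\phi-F|\le h$ always, and $e$ is odd with $|e|\le h$.

We view a vector as a constant function in $\cH=L^2([0,1];\R^d)$. We view a sequence indexed by $j<n$ as the step function that takes its $j$th value on $[j/n,(j+1)/n)$.

\begin{lemma}[Drift of the hint]\label{lem:drift}
We can write $\bW_t=\bB_t+\int_0^t\bb_s\,ds$, where $\bb$ is adapted to the filtration of $\bW$, $\bB$ is a standard Brownian motion in that filtration, and $\E\|\bb\|_\cH^2\le K^2$. With probability at least $1-\delta/4$,
\begin{equation}\label{eq:drift}
\|\bb\|_\cH\le K+C_1,\qquad\ip{\bb}{\bw}_\cH\ge K\cos\beta-C_1 .
\end{equation}
\end{lemma}

\begin{proof}
In case (a), $\bW$ is a Brownian motion with constant drift $K\bmm$.

In case (b), let $p\le e^{K^2/2}$ be the density of $\sqrt d\,\bu$ with respect to $\cN(\bzero,\bI)$. The law of $\bW$ has density $p(\bW_1)$ with respect to Wiener measure. F\"ollmer's theorem \citep{Follmer1985,Lehec2013} gives the decomposition, with $\bb_t$ the gradient of $\by\mapsto\log\E\,p(\by+\sqrt{1-t}\,\bz)$ at $\bW_t$, where $\bz\sim\cN(\bzero,\bI)$. It also gives
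\[
\log p(\bW_1)=\int_0^1\ip{\bb_t}{d\bB_t}+\tfrac12\|\bb\|_\cH^2\quad\text{a.s.},\qquad \tfrac12\E\|\bb\|_\cH^2=\E\log p(\bW_1)\le\tfrac12K^2 .
\]
Let $\ell=\sqrt{8/\delta}$. By Chebyshev's inequality, with probability at least $1-\delta/4$ the stochastic integral is at least $-\ell K$ and $\ip{\bB_1}{\bw}\le\ell$. On this event, $\|\bb\|_\cH^2\le K^2+2\ell K$ and $\ip{\bb}{\bw}_\cH=\ip{\bW_1-\bB_1}{\bw}\ge K\cos\beta-\ell$.
\end{proof}

\paragraph{Gaussian facts.} We use the following standard facts \citep{Ledoux2001,ODonnell2014}. Let $\bz,\bz'$ be independent standard Gaussian vectors. For $g\in L^2(\cN(\bzero,\bI))$, let $g_i$ be its Hermite component of degree $i$. The operator $T_\varrho g(\bz)=\E_{\bz'}\,g(\varrho\bz+\sqrt{1-\varrho^2}\,\bz')$ satisfies $T_\varrho g=\sum_i\varrho^ig_i$, and $g_1(\bz)=\ip{\E[g\bz]}{\bz}$. The Poincar\'e inequality states that $\operatorname{Var}g\le\E\|\nabla g\|^2$. An $L$-Lipschitz function satisfies $\Pp(g>\E g+t)\le e^{-t^2/(2L^2)}$.

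\begin{lemma}[Smoothed error]\label{lem:smooth}
For $s>0$, the function $V(\by,s)=\E\,e(\by+s\bz)$ is smooth in $\by$, and
\[
|V|\le h,\qquad V(\bzero,s)=0,\qquad \nabla V(\by,s)=\frac1s\E[e(\by+s\bz)\bz],\qquad\|\nabla^2V(\by,s)\|_F\le\frac{\sqrt2\,h}{s^2}.
\]
\end{lemma}

\begin{proof}
The first two claims hold because $e$ is bounded and odd. Differentiating the Gaussian kernel gives the formula for $\nabla V$, and also $\nabla^2V=s^{-2}\E[e(\by+s\bz)(\bz\bz^\top-\bI)]$. For a symmetric matrix $A$ we have $\operatorname{Var}(\bz^\top A\bz)=2\|A\|_F^2$. The last claim follows by Cauchy--Schwarz.
\end{proof}

The next lemma explains the choice of $\lambda$.

\begin{lemma}[Cone]\label{lem:cone}
Let $\bb^\circ=b_1\bw+\bb_\perp\in\cH$, with $\bb_\perp$ orthogonal to $\bw$ in $\cH$, and suppose that
\begin{equation}\label{eq:adm}
K\cos\beta\le b_1\le K,\qquad\|\bb_\perp\|_\cH\le K\sin\beta .
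\end{equation}
Let $\bG^\circ\in\cH$ satisfy $\ip{\bG^\circ-\bw}{\lambda\bG^\circ-\bb^\circ}_\cH\le h_0$. Put $p=\ip{\bG^\circ}{\bw}_\cH$ and $q=\|\bG^\circ-p\bw\|_\cH$. Then $q\le p\tan\theta$ and $p\ge\frac14\cos^2\theta$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz,
\[
(p-1)(\lambda p-b_1)+q(\lambda q-K\sin\beta)\le h_0 .
\]
If $p>1$, the first term is nonnegative, so the inequality also holds for the pair $(1,q)$. The conclusions for that pair imply those for $(p,q)$. We may therefore assume $p\le1$, and then we may replace $b_1$ by $K\cos\beta$.

Rotate coordinates by setting $P=p\cos\theta+q\sin\theta$ and $N=q\cos\theta-p\sin\theta$. Since $\lambda\cos\theta=K\cos(\theta-\beta)$, the inequality becomes
\[
\lambda(P-\cos\theta)^2+(N+\sin\theta)\big(\lambda N+K\sin(\theta-\beta)\big)\le K\sin\theta\sin(\theta-\beta).
\]
This forces $N\le0$, which is the first claim. In particular $p\ge0$. Expanding the product gives $(P-\cos\theta)^2\le2|N|$, so $\cos^2\theta\le2P\cos\theta+2|N|$. The first claim implies $P\cos\theta\le p$ and $|N|\le p$, which gives the second.
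\end{proof}

\subsection{Bias and Variance of One Round}

Let $\cF_j$ be generated by $\bW$ up to time $j/n$ and by the coins of the attack and the wrapper in rounds $0,\dots,j-1$. The point $\by_j$ is $\cF_j$-measurable, because the attack has not yet used the rest of the path. The coins are independent of $\bW$, so $\bB_{(j+1)/n}-\bB_{j/n}$ is independent of $(\cF_j,\bz_j,\sigma_j)$. Secrecy and statelessness enter here: they make $e$ a fixed function, unrelated to the future of the path.

Define
\[
\by_j^\circ=\by_j+a_j\sigma_j\bz_j-(\bB_{(j+1)/n}-\bB_{j/n}),\qquad
\boldsymbol\Delta_j=\int_{j/n}^{(j+1)/n}\bb_t\,dt,
\]
so that $\by_{j+1}=\by_j^\circ-\boldsymbol\Delta_j$. Writing $\E_j$ for expectation given $\cF_j$, put
\[
\bG_j=\frac n\lambda\,\E_j[a_j\sigma_j\bz_j],\qquad\bD_j=\nabla V(\by_j,s_j),\qquad\bw'_j=\bG_j-\bD_j,\qquad X_j=V(\by_j^\circ,s_{j+1})-V(\by_j,s_j).
\]

\begin{lemma}\label{lem:round}
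Let $\kappa'=\kappa+4e^{-h^2/64}$. For every $j<n$,
\begin{align}
\|\bw'_j-\bw\|&\le\kappa',\label{eq:r1}\\
\E_jX_j&\ge\frac\lambda n\ip{\bD_j}{\bG_j}-\frac1n,\label{eq:r2}\\
\E_jX_j^2&\le\frac4n\|\bD_j\|^2+\frac1n,\label{eq:r3}\\
\E_j\|\nabla V(\by_j^\circ,s_{j+1})-\bD_j\|^2&\le\frac{8h^2}{\varepsilon^2n}.\label{eq:r4}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\cF_j$ and drop the index $j$. Let $g(\bz)=e(\by+s\bz)$. Let $g_{\rm odd}$ and $F_{\rm odd}$ be the odd parts of $g$ and of $\bz\mapsto F(\by+s\bz)$. The function $\psi(\bz)=\E[\sigma\mid\bz]$ is odd. Hence $\sigma\bz$ has density
\[
\frac{1+\psi(\bz)}2+\frac{1-\psi(-\bz)}2=1+\psi(\bz)\le2
\]
with respect to $\cN(\bzero,\bI)$.

\emph{Step 1: the mean step.} The quantity $2hr$ is $F_{\rm odd}(\bz)+\zeta$ clipped to $[-2h,2h]$, where $|\zeta|\le h$ and $\E[\zeta\mid\bz]=g_{\rm odd}(\bz)$. Write $2h\psi=g_{\rm odd}+k$. Clipping is $1$-Lipschitz and fixes $\zeta$, so
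\[
|k|\le|F_{\rm odd}|,\qquad|k-F_{\rm odd}|\le(|F_{\rm odd}|-h)_+ .
\]
The function $F_{\rm odd}$ is centered and $2s$-Lipschitz, and $s\le2$. Therefore $\|k\|_2\le2s$ and
\[
\|k-F_{\rm odd}\|_2^2\le\int_0^\infty4t\,e^{-(h+t)^2/(8s^2)}\,dt\le16s^2e^{-h^2/32}.
\]
Since $a=2\lambda h/(ns)$, we have $\bG=s^{-1}\E[2h\psi\,\bz]=\bD+s^{-1}\E[k\bz]$. Moreover $s^{-1}\E[F_{\rm odd}\,\bz]=\E\nabla F(\by+s\bz)$, which is within $\kappa$ of $\bw$. This proves \eqref{eq:r1}.

\emph{Step 2: the mean gain.} Let $\varrho=a/s\le1$. The Brownian increment and the smoothing at scale $s_{j+1}$ have total variance $s^2-a^2$. Hence we have the exact identity
\[
\E\,V(\by^\circ,s_{j+1})=\E\,(T_\varrho g)(\sigma\bz)=\E[(1+\psi)T_\varrho g]
=V(\by,s)+\frac1{2h}\sum_{i\text{ odd}}\varrho^i\,\E[(g_i+k_i)g_i].
\]
The term $i=1$ contributes $\frac{\varrho s^2}{2h}\ip{\bG}{\bD}=\frac\lambda n\ip{\bG}{\bD}$. For the others, use $(g_i+k_i)g_i\ge-k_i^2/4$. Together they contribute at least $-\varrho^2\|k\|_2^2/(8h)\ge-a^2/(2h)\ge-1/n$. This proves \eqref{eq:r2}.

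\emph{Step 3: the fluctuations.} Let $\nu=a^2+1/n\le2/n$. The law of $\by^\circ-\by$ has density at most $2$ with respect to $\cN(\bzero,\nu\bI)$. Also $V(\by+\sqrt\nu\,\bz,s_{j+1})=T_{\sqrt\nu/s}\,g(\bz)$. Thus
\[
\E X^2\le2\sum_{i\ge1}\Big(\frac\nu{s^2}\Big)^i\|g_i\|_2^2\le2\nu\|\bD\|^2+\frac{2\nu^2h^2}{\varepsilon^2},
\]
and \eqref{eq:r3} follows from \eqref{eq:par2}. Finally, $\bD$ is the mean of $\nabla V(\by+\sqrt\nu\,\bz,s_{j+1})$. By the Poincar\'e inequality in each coordinate and Lemma~\ref{lem:smooth}, the total variance of this vector is at most $2\nu h^2/\varepsilon^2$. Multiplying by the density bound gives \eqref{eq:r4}.
\end{proof}

\subsection{Balance Lemma}

\begin{lemma}\label{lem:balance}
With probability at least $1-\delta/4$,
\begin{equation}\label{eq:balance}
\ip{\bG-\bw'}{\lambda\bG-\bb}_\cH\le h+C_1 .
\end{equation}
\end{lemma}

\begin{proof}
By Taylor's formula and Lemma~\ref{lem:smooth},
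\[
V(\by_{j+1},s_{j+1})-V(\by_j,s_j)\ge X_j-\ip{\bD_j}{\boldsymbol\Delta_j}-Z_j,
\]
where
\[
Z_j=\|\boldsymbol\Delta_j\|\,\|\nabla V(\by_j^\circ,s_{j+1})-\bD_j\|+\frac h\varepsilon\|\boldsymbol\Delta_j\|^2 .
\]
Lemma~\ref{lem:drift} gives $\sum_j\E\|\boldsymbol\Delta_j\|^2\le K^2/n$. By Cauchy--Schwarz, \eqref{eq:r4} and \eqref{eq:par2}, the sum $Z=\sum_jZ_j$ satisfies
\[
\E Z\le\frac{3Kh}{\varepsilon\sqrt n}+\frac{hK^2}{\varepsilon n}\le1 .
\]
Let $M=\sum_j(X_j-\E_jX_j)$. This is a sum of martingale differences, so \eqref{eq:r3} gives $\E M^2\le4\E\|\bD\|_\cH^2+1$. Now sum over $j$, using \eqref{eq:r2}, $V(\by_0,s_0)=0$ and $V(\by_n,s_n)\le h$. We obtain
\begin{equation}\label{eq:path}
\ip{\bD}{\lambda\bG-\bb}_\cH\le h+1+Z-M .
\end{equation}

It remains to bound $x=(\E\|\bD\|_\cH^2)^{1/2}$, which is finite because $\|\bD_j\|\le h/s_j$. Take expectations in \eqref{eq:path} and substitute $\bG=\bD+\bw'$. Since $\|\bw'\|_\cH\le3$ and $\E\|\bb\|_\cH^2\le\lambda^2$, we get
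\[
\lambda x^2\le h+2+4\lambda x\le14\lambda+4\lambda x .
\]
Thus $x\le7$ and $\E M^2\le200$. Markov's inequality for $Z$ and Chebyshev's inequality for $M$ now turn \eqref{eq:path} into \eqref{eq:balance}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attack}}

Each round uses four queries and $O(d)$ operations, so only \eqref{eq:main} needs proof.

\paragraph{Step 1: the good event.} The martingale $\bN_j=\sum_{i<j}(a_i\sigma_i\bz_i-\frac\lambda n\bG_i)$ has $\E\|\bN_n\|^2\le d\sum_ia_i^2\le4\lambda^2h^2d/(\varepsilon n)$. By Doob's inequality, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:noise}
\max_j\|\bN_j\|\le\frac{2\lambda h\sqrt d}{\varepsilon\sqrt n}\le\varepsilon\sqrt d .
\end{equation}
By \eqref{eq:par3}, each vector $-\bB_{j/n}\pm s_j\bz_j$ is a centered isotropic Gaussian with variance at most $1+2\varepsilon$ per coordinate. So, except with probability $2ne^{-\varepsilon^2d/2}\le\delta/4$,
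\begin{equation}\label{eq:gauss}
\max_{j,\pm}\|-\bB_{j/n}\pm s_j\bz_j\|\le(1+3\varepsilon)\sqrt d .
\end{equation}
With probability at least $1-\delta$, the inequalities \eqref{eq:drift}, \eqref{eq:balance}, \eqref{eq:noise} and \eqref{eq:gauss} all hold. We work on this event. Let $h'$ be the right side of \eqref{eq:balance}. Since $h_0$ is large,
\[
h'\le13\lambda,\qquad h_0\le h'\le(1+5\varepsilon+C_1\tau)h_0,\qquad\|\bb\|_\cH\le2\lambda .
\]

\paragraph{Step 2: the queries stay in the ball.} Put $\mathbf Y=\lambda\bG-\bb$. Multiplying \eqref{eq:balance} by $\lambda$ gives $\|\mathbf Y\|_\cH^2\le\ip{\lambda\bw'-\bb}{\mathbf Y}_\cH+\lambda h'$. Hence
\[
\|\mathbf Y\|_\cH\le\|\lambda\bw'-\bb\|_\cH+\sqrt{\lambda h'}\le10\lambda .
\]
The points at which $\phi$ is evaluated are
\[
\by_j\pm s_j\bz_j=(-\bB_{j/n}\pm s_j\bz_j)+\bN_j+\int_0^{j/n}\mathbf Y_t\,dt .
\]
Their norms are at most $(1+4\varepsilon)\sqrt d+10\lambda=R$. So the attack never stops early, and it agrees with the process that we analyzed.

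\paragraph{Step 3: reduction to Lemma~\ref{lem:cone}.} By \eqref{eq:drift}, the component of $\bb$ along $\bw$ lies in $[K\cos\beta-C_1,K+C_1]$. The orthogonal component has squared norm at most $K^2\sin^2\beta+C_1K$. Thus some $\bb^\circ$ satisfying \eqref{eq:adm} has $\|\bb-\bb^\circ\|_\cH\le C_1\sqrt K$. By \eqref{eq:par1},
\[
\frac{\|\bb-\bb^\circ\|_\cH}\lambda\le\frac{C_1}{\sqrt K}\le\frac{C_1\theta}{\sqrt{h_0}}\le\varepsilon\theta .
\]
Inequality \eqref{eq:balance} says that $\bG$ lies in the ball of $\cH$ with
\[
\text{center }\ \tfrac12(\bw'+\bb/\lambda)\qquad\text{and radius }\ \Big(\tfrac14\|\bw'-\bb/\lambda\|_\cH^2+h'/\lambda\Big)^{1/2}.
\]
The hypothesis of Lemma~\ref{lem:cone} describes the same ball with $(\bw,\bb^\circ,h_0)$ in place of $(\bw',\bb,h')$. Comparing centers and radii, we find $\bG^\circ$ in the latter ball with
\begin{equation}\label{eq:close}
\|\bG-\bG^\circ\|_\cH\le\|\bw'-\bw\|_\cH+\frac{\|\bb-\bb^\circ\|_\cH}{\lambda}+\frac{\sqrt{h'}-\sqrt{h_0}}{\sqrt\lambda}\le\kappa'+(6\varepsilon+C_1\tau)\theta .
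\end{equation}
The last step uses $h_0/\lambda\le\theta^2$.

\paragraph{Step 4: the angle.} Let $\bar\bG,\bar\bG^\circ\in\R^d$ be the time averages of $\bG$ and $\bG^\circ$. Averaging preserves the component along $\bw$ and does not increase the norm of the rest. Lemma~\ref{lem:cone} therefore gives
\[
\angle(\bar\bG^\circ,\bw)\le\theta,\qquad\ip{\bar\bG^\circ}{\bw}\ge\tfrac14\sin^2\delta .
\]
We have $\hat\bw=\bar\bG+\bN_n/\lambda$. By \eqref{eq:par2}, \eqref{eq:noise} and \eqref{eq:close},
\[
\|\hat\bw-\bar\bG^\circ\|\le\kappa+(6\varepsilon+C_1\tau)\theta+C_1\frac{\xi d}{\sqrt Q}.
\]
Any vectors $\bx$ and $\bx'\ne\bzero$ satisfy $\angle(\bx,\bx')\le\pi\|\bx-\bx'\|/\|\bx'\|$. Since $24\pi\varepsilon/\sin^2\delta\le\delta$, the triangle inequality for angles gives \eqref{eq:main}. \qed

\section{Theoretical Analysis of the Wrappers}\label{app:defense}

\subsection{Auxiliary Lemma}

\begin{lemma}\label{lem:sphere}
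Let $\mathbf a$ be a random unit vector and $\mathbf c_1,\dots,\mathbf c_k$ random vectors in $\R^d$, with $k\le2$ and a joint law that is invariant under orthogonal maps. Let $\Pi$ be the projection onto the span of the $\mathbf c_i$. For any function $\bx$ of the $\mathbf c_i$ and any $t>0$,
\[
\Pp\big(|\ip{(\bI-\Pi)\mathbf a}{\bx}|>t\,\|(\bI-\Pi)\bx\|\big)\le2e^{-(d-2)t^2/2}.
\]
\end{lemma}

\begin{proof}
Given the $\mathbf c_i$, the vector $(\bI-\Pi)\mathbf a$ has norm at most one. Its direction is uniform in a subspace of dimension at least $d-2$. The claim is the standard bound on the measure of a spherical cap.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decoy}}

Put $\tau_1=\tau\sin(\theta-\beta)$ and $\tau_2=\xi/\sin\theta^*$. The definition of $\theta^*$ and the assumption $\xi\le\tau$ give $\xi\le\tau_2\le\tau$ and $\tau\sin(\theta^*-\beta)\le\tau_2$. The ratio $\sin((1-\delta)x)/\sin x$ increases on $(0,\pi/2]$. Hence
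\[
\tau_1\le(1-4c_0)\tau_2,\qquad\text{where }\ 4c_0=1-\cos(\delta\pi/2).
\]

\paragraph{Step 1: a simulated run.} Fix the coins of the attack, and answer every query $\bx$ by $f(\bzero)+\cos\theta\,\ip{\bv}{\bx}$. In this run, the queries and the output are at most $Q+1$ functions of $(\bu,\bv)$.

\paragraph{Step 2: the simulated points have little overlap with $\bv'$.} Write $\bx_\perp$ for the component of $\bx$ orthogonal to $\bv$. Then $\bu_\perp$ is $\tau_1\bv'$ plus a Gaussian vector with covariance $\bI/d$ in $\bv^\perp$. For a suitable $c=c(\delta)>0$, except with probability $c^{-1}e^{-c\xi^2d}$,
\[
|\ip{\bu_\perp}{\bv'}|\le\tau_1+c_0\tau_2,\qquad\|\bu_\perp\|\ge1-c_0 .
\]
On this event, the projection of $\bv'$ onto the span of $\bu$ and $\bv$ is parallel to $\bu_\perp$. Its norm is at most $\frac{1-3c_0}{1-c_0}\tau_2\le(1-2c_0)\tau_2$. Apply Lemma~\ref{lem:sphere} with $\mathbf a=\bv'$ and $t=c_0\tau_2$ to each simulated point. After decreasing $c$, we find that, except with probability $c^{-1}(Q+1)e^{-c\xi^2d}$, all of them satisfy
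\begin{equation}\label{eq:hidden}
|\ip{\bv'}{\bx}|\le\tau_2\|\bx_\perp\| .
\end{equation}

\paragraph{Step 3: the real run.} For $\bx\in\Ball$, inequality \eqref{eq:hidden} gives $\sin\theta\,|\ip{\bv'}{\bx}|\le\xi$. So \eqref{eq:decoy} returns the simulated answer, and by induction the two runs coincide. By \eqref{eq:frame}, \eqref{eq:hidden} and Cauchy--Schwarz,
\[
\ip{\bw}{\bx}^2\le(\cos^2\theta+\tau^2\sin^2\theta)\|\bx\|^2=\big(1-(1-\tau^2)\sin^2\theta\big)\|\bx\|^2 .
\]
Since $\theta\ge(1-\delta)\theta^*$ and the sine is concave, $\sin\theta\ge(1-\delta)\sin\theta^*$. Hence $|\ip{\bw}{\bx}|\le\cos\theta_-\|\bx\|$.

\paragraph{Step 4: labels.} Modify \eqref{eq:decoy} to return $f(\bx)$ wherever the signs of $f$ and $\tilde f$ differ. The result is a label-preserving, deterministic, stateless $\xi$-wrapper. If $f(\bzero)>\cos\theta_-$, then on the event of Step 2 both $f$ and the simulated answer are positive at every query, because $\cos\theta\le\cos\theta_-$. So the modification is never used. \qed

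\subsection{Proof of Proposition~\ref{prop:other}}

\paragraph{Part (i).} In Appendix~\ref{app:attack}, extend $f$ affinely. Extend the wrapper by its own rule where $|\ip{\bw}{\bx}|\le1$, and truthfully elsewhere. Then $\psi(\bz)$ depends only on $\ip{\bw}{\bz}$, so every $\bG_j$ is a multiple of $\bw$. On the good event, \eqref{eq:close} and Lemma~\ref{lem:cone} give
\[
\ip{\bar\bG}{\bw}\ge\tfrac14\sin^2\delta-\kappa'-(6\varepsilon+C_1\tau)\tfrac\pi2\ge\tfrac18\sin^2\delta,
\]
because $\kappa=0$, $h$ is large and $\tau\le1/C$. So $\bar\bG$ points exactly along $\bw$. By \eqref{eq:noise}, $\|\hat\bw-\bar\bG\|\le C_1\xi d/\sqrt Q$, and the claim follows.

\paragraph{Part (ii).} The density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$ has Fisher information $\pi^2/a^2$. Let the wrapper add independent noise with this density and $a=\xi$. Let $\bw=(\sqrt{1-\|\mathbf t\|^2},\mathbf t)$, where the $d-1$ coordinates of $\mathbf t$ are independent with this density and $a=1/(2\sqrt d)$. The Jacobian of $\mathbf t\mapsto\bw$ has squared operator norm at most $4/3$.

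The trace of the Fisher information about $\mathbf t$ is then at most $4\pi^2d^2$ for the prior and $\frac43\tau^2d^2$ for the hint. For each answer, given the past, it is at most $4\pi^2/(3\xi^2)$. These contributions add along the transcript. The multivariate van Trees inequality \citep{Gill1995} states that the mean squared error of any estimator of $\mathbf t$ is at least $(d-1)^2$ divided by their sum. This ratio is at least $c\min\{1,\xi^2d^2/Q\}$. For a unit vector $\hat\bw$ we have $\angle(\hat\bw,\bw)\ge\|\hat\bw-\bw\|$, and the claim follows.

\paragraph{Part (iii).} The wrapper stores a vector $\mathbf p$, initially $\bzero$. On a query $\bx$, as long as $|\ip{\bw-\mathbf p}{\bx}|>\xi$, it adds $\xi\sign(\ip{\bw-\mathbf p}{\bx})\,\bx$ to $\mathbf p$. It then answers $f(\bzero)+\ip{\mathbf p}{\bx}$. Each update decreases $\|\bw-\mathbf p\|^2$ by more than $\xi^2$, so there are at most $\xi^{-2}$ updates in total.

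Fix the coins of the attack. Its output is determined by $\bu$ and by the list of the query indices and signs of the updates. There are at most $(2Q+1)^{1/\xi^2}$ such lists. Apply Lemma~\ref{lem:sphere} with $\mathbf a=\bw$ and $\mathbf c_1=\bu$ to the output belonging to each list. A union bound gives
\[
\Pp\big(|\cos\angle(\hat\bw,\bw)|>|\cos\angle(\bu,\bw)|+t\big)\le2(2Q+1)^{1/\xi^2}e^{-(d-2)t^2/2},
\]
where we take the output direction $\hat\bw$ to be nonzero. The right side is at most $\delta$ for $t=C\sqrt{\log(2Q+1)/(\xi^2d)}$. \qed

\end{document}
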